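\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[The Prony mapping near its singular strata]{Escape, collision and real solvability near the singular strata of the Prony mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Prony system, singularities, Pad\'e approximation, hyperbolic polynomials.}

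\begin{abstract}
The Prony mapping sends $d$ nodes and $d$ amplitudes to the moments
\[
m_k=\sum_{j=1}^{d}a_jx_j^k,\qquad k=0,1,\dots,2d-1.
\]
Batenkov and Yomdin described its image, with multiple nodes allowed, and showed that at least one node tends to infinity when the moments approach an unsolvable vector.

We study the inverse mapping on the $\e$-ball around any fixed nonzero vector $\mu_0$, as $\e\to0$. To $\mu_0$ one attaches finitely many limit nodes on the Riemann sphere. We find how many nodes must escape to infinity and how fast, with the exact constant for the largest node in the complex case. We list all the power rates at which the nodes can approach the limit nodes, and compute, up to constant factors, the proportion of the ball on which each list of rates occurs. For real $\mu_0$ with real limit nodes we obtain the corresponding rates for real solutions, and show that such solutions exist on a proportion of the ball of order $\e^{\lambda}\log^{\nu}(1/\e)$, with explicit $\lambda$ and $\nu$.
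\end{abstract}

\maketitle

\section{Introduction}

To recover a signal $\sum_{j=1}^da_j\delta(x-x_j)$ from its moments $\mu=(m_0,\dots,m_{2d-1})$, one has to solve the Prony system
\begin{equation}\label{eq:prony}
\sum_{j=1}^{d}a_jx_j^k=m_k,\qquad k=0,1,\dots,2d-1.
\end{equation}
Merging nodes produce derivatives of $\delta$. A \emph{solution} is therefore understood to be a linear combination of the distributions $\delta^{(\ell)}(x-x_j)$, $0\le\ell<d_j$, with $\sum d_j\le d$, which has the prescribed moments.

Let $\tilde M_d=(m_{i+j})$ be the $d\times(d+1)$ Hankel matrix of the data, $r$ its rank, and $M_k$ its leading $k\times k$ block. Batenkov and Yomdin \cite[Theorems 3.6 and 3.11]{BY} proved that a solution exists exactly when $\det M_r\ne0$, and that at least one node tends to infinity when solvable data approach an unsolvable vector. They left open the full description of the inversion near unsolvable vectors and near vectors of lower rank (\cite[Section 3.2]{BY}, \cite[Section 4.2]{BY2}). They also proposed to study the real problem through hyperbolic polynomials. We treat these questions in the following form.

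\begin{problem}[Near-singular inversion]\label{prob:1}
Fix $\mu_0\ne0$ and let $\|\mu-\mu_0\|\le\e$. How many nodes of $\mu$ must escape or collide as $\e\to0$? Which rates are possible, and for what proportion of the vectors $\mu$?
\end{problem}

\begin{problem}[Real solvability]\label{prob:2}
Fix a real $\mu_0\neq0$. For what proportion of the real vectors $\mu$ with $\|\mu-\mu_0\|\le\e$ does \eqref{eq:prony} have a real solution?
\end{problem}

The closest later work is by Goldman, Salman and Yomdin \cite{GSY1,GSY2}. They study escape and collision along Prony curves, on which $M_d$ is fixed and invertible and only the last moment varies. The error amplification results of \cite{AGY,BGY,KDB} concern $d$ distinct finite nodes, with noise that is small in terms of their separation. Near a vector of lower rank, the typical position of the superfluous Pad\'e poles was studied by Gilewicz and Pindor \cite{GP}. For mixtures with positive weights, superfluous components are known to slow down convergence \cite{HK}. Real solvability is a condition on the real rank of a binary form, and the algebraic boundaries between typical real ranks are described in \cite{BS}. We have not found an answer to either problem in the literature.

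In Section \ref{sec:nodes} we recall how Sylvester's theorem attaches to $\mu_0$ its \emph{limit nodes} on the Riemann sphere, of total multiplicity $r$. Infinity has multiplicity $r-\kappa$, where $\kappa$ is the order of the last nonzero minor $\det M_k$.

In Section \ref{sec:main} we state our answer to Problem \ref{prob:1}. Near an unsolvable $\mu_0$, at least $r-\kappa$ nodes escape, at least as fast as $\e^{-1/(d-\kappa)}$. The number and the exponent are sharp, and for the largest node we find the exact constant in every norm (Theorem \ref{thm:escape}). For real nodes and real limit nodes, $d-\kappa$ is replaced by $\min(d-\kappa,d-r+2)$. Theorem \ref{thm:profiles} lists all the power rates at which the nodes can approach the limit nodes, with the order of the proportion of data realizing each list. It applies to every nonzero complex $\mu_0$, and over $\RR$ whenever the limit nodes are real.

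In Section \ref{sec:normal} we construct coordinates which control both the distance to $\mu_0$ and the volume. In Section \ref{sec:cluster} we analyze a single cluster of nodes and prove the two theorems.

In Section \ref{sec:real} we solve Problem \ref{prob:2}. If some limit node is not real, the proportion vanishes for small $\e$. Otherwise it has order $\e^\lambda\log^\nu(1/\e)$, where $\lambda$ and $\nu$ are explicit functions of $d-r$ and of the multiplicities (Theorem \ref{thm:real}). The $d-r$ superfluous nodes affect the answer only if some multiplicity is at least six.

Appendix \ref{app} contains the construction behind the lower bounds for volumes.

Throughout, $d$, $\mu_0$ and the norm are fixed and $\e$ is small. The constants $c,C>0$, and those implied by $O$, $\lesssim$ and $\asymp$, may depend on these fixed data, but never on $\e$. No uniformity in $\mu_0$ is claimed.

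\section{Node sets and limit nodes}\label{sec:nodes}

Let $\KK$ be $\RR$ or $\CC$, and put $\theta=\dim_\RR\KK$ and $\hat\KK=\KK\cup\{\infty\}$. Points of $\hat\RR$ are called real. We write $\chi$ for the chordal distance on $\hat\CC$, so that $\chi(x,\infty)\asymp(1+|x|)^{-1}$.

Let $\F_k$ be the space of polynomials over $\KK$ of degree at most $k$, with $\F_{-1}=0$. A nonzero $Q\in\F_k$ has $k$ roots in $\hat\CC$, infinity being counted $k-\deg Q$ times. We denote by $\|Q\|_\infty$ the largest modulus of a coefficient. A vector $\mu\in\KK^{2d}$ is identified with the linear functional on $\F_{2d-1}$ given by $\mu(z^k)=m_k$.

\begin{defn}
An element $Q\in\F_k$ \emph{annihilates} $\mu$ if $\mu(QH)=0$ for all $H\in\F_{2d-1-k}$. A \emph{node set} of $\mu$ is the multiset of the $d$ roots of a nonzero $Q\in\F_d$ annihilating $\mu$.
\end{defn}

A monic $Q$ of degree $k\le d$, viewed in $\F_k$, annihilates $\mu$ exactly when the moments satisfy the recurrence with characteristic polynomial $Q$. Equivalently,
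\begin{equation}\label{eq:pade}
\sum_{j=0}^{2d-1}\frac{m_j}{z^{j+1}}=\frac{P(z)}{Q(z)}+O(z^{-2d-1})\qquad\text{for some }P\in\F_{k-1}.
\end{equation}
The partial fractions of $P/Q$ then give the solution of the Prony problem, and the rational function $P/Q$ is determined by $\mu$ \cite[Propositions 3.2 and 3.3]{BY}. Thus the nodes of a solution, counted with multiplicities and completed arbitrarily to $d$ points, form a node set. Almost every $\mu$ has just one node set, which consists of the $d$ distinct finite nodes solving \eqref{eq:prony}.

We use the following classical result; see \cite[Section 1.3]{IK}.

\begin{thm}[Sylvester]\label{thm:syl}
Let $\mu_0\in\KK^{2d}\setminus\{0\}$ and $r=\operatorname{rank}\tilde M_d(\mu_0)$. There is a nonzero $Q_0\in\F_r$ such that the set of annihilators of $\mu_0$ in $\F_k$ is $\{0\}$ for $k<r$, and is $Q_0\F_{k-r}$ for $r\le k\le d$.
\end{thm}

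\begin{defn}
The distinct roots $\tau_1,\dots,\tau_s\in\hat\CC$ of $Q_0\in\F_r$ are the \emph{limit nodes} of $\mu_0$. Their multiplicities are $p_1,\dots,p_s$, so $\sum p_i=r$. We take $Q_0$ monic and put
\[
\kappa=\deg Q_0,\qquad e=d-r.
\]
\end{defn}

The next standard fact expresses these notions through the Hankel matrix.

\begin{prop}\label{prop:kappa}
The number $\kappa$ is the largest $k\le d$ with $\det M_k\neq0$, where $\det M_0=1$. If $\kappa<r$, then $\Lambda=\mu_0(Q_0z^{2d-r})$ is nonzero, and
\begin{equation}\label{eq:Lambda}
\mu_0(Q_0f)=\Lambda f_{2d-r}\qquad\text{for all }f=\sum f_kz^k\in\F_{2d-r}.
\end{equation}
\end{prop}

\begin{proof}
For $\kappa<k\le d$ the coefficient vector of $Q_0$ lies in the kernel of $M_k$. Suppose that $G\in\F_{\kappa-1}$ lies in the kernel of $M_\kappa$. Then $\mu_0(GH)=0$ for $H\in\F_{\kappa-1}$. The same holds for $H\in Q_0\F_{2d-r-\kappa}$, since $Q_0$ annihilates $\mu_0$. These two spaces span $\F_{2d-r}$. Hence $G\in\F_{r-1}$ annihilates $\mu_0$, and $G=0$.

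Formula \eqref{eq:Lambda} holds because $\mu_0$ vanishes on $Q_0\F_{2d-1-r}$. If $\Lambda$ were zero, then $Q_0$ would be an annihilator in $\F_{r-1}$.
\end{proof}

So the criterion of \cite{BY} says that $\mu_0$ is unsolvable exactly when $\kappa<r$, that is, when infinity is a limit node.

\begin{example}\label{ex:unit}
Let $m_\ell=1$, and let all the other moments vanish. For $\ell<d$ the only limit node is $0$, of multiplicity $\ell+1$. For $\ell\ge d$ it is $\infty$, of multiplicity $2d-\ell$.
\end{example}

\section{Near-singular inversion}\label{sec:main}

In Sections \ref{sec:main}--\ref{sec:cluster} we fix $\mu_0\in\KK^{2d}\setminus\{0\}$. \emph{If $\KK=\RR$, we assume that all its limit nodes are real.} Let $\|\cdot\|$ be any norm on $\KK^{2d}$, and $\|\cdot\|_*$ the dual norm on $\F_{2d-1}$. Denote by $B_\e\subset\KK^{2d}$ the closed ball of radius $\e$ around $\mu_0$, and by $\PP_\e$ the normalized Lebesgue measure on it.

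\subsection{The number and the speed of escaping nodes}

Put
\[
\omega_\CC(p)=e+p,\qquad\omega_\RR(p)=e+\min(p,2).
\]
Let $R_\KK(\e)$ be the infimum of $\max_{x\in X}|x|$ over all node sets $X\subset\KK$ of vectors in $B_\e$.

\begin{thm}\label{thm:escape}
Under the above assumptions, the following holds for small $\e$.
\begin{enumerate}
\item For each $i$, every node set $X\subset\hat\KK$ of a vector in $B_\e$ has at least $p_i$ points with $\chi(x,\tau_i)\lesssim\e^{1/\omega_\KK(p_i)}$. There are such node sets with all their points at distance $\gtrsim\e^{1/\omega_\KK(p_i)}$ from $\tau_i$. There are also such node sets with all but $p_i$ points at distance $\gtrsim1$ from $\tau_i$.
\item If $\mu_0$ is unsolvable and $\omega=\omega_\KK(r-\kappa)$, then every such node set has at least $r-\kappa$ points of modulus $\gtrsim\e^{-1/\omega}$, and $R_\KK(\e)\asymp\e^{-1/\omega}$.
\item If $\mu_0$ is unsolvable and $\KK=\CC$, then
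\[
R_\CC(\e)=(1+o(1))\Big(\frac{|\Lambda|}{\Gamma\e}\Big)^{1/(d-\kappa)},\qquad
\Gamma=\min\big\{\|Q_0^2G\|_*:\ G\text{ monic of degree }e\big\}.
\]
\end{enumerate}
\end{thm}

\subsection{All rates of approach to the limit nodes}

\begin{defn}
A \emph{profile} $\alpha$ assigns to each $\tau_i$ a list $\alpha^i=(\alpha^i_1\ge\dots\ge\alpha^i_{n_i}>0)$, where $n_i\ge0$ and $\sum n_i\le d$. A node set \emph{has profile $\alpha$ at level $\e$ with tolerance $L$} if it consists of points $x_{i,j}$, $1\le i\le s$, $1\le j\le n_i$, such that
\[
L^{-1}\e^{\alpha^i_j}\le\chi(x_{i,j},\tau_i)\le L\e^{\alpha^i_j},
\]
and of $d-\sum n_i$ further points at distance at least $1/L$ from all the limit nodes.
\end{defn}

For $\tau_i=\infty$ the condition says that $|x_{i,j}|\asymp\e^{-\alpha_j^i}$.

\begin{defn}\label{def:adm}
Let $n\ge p\ge1$ and $\alpha_1\ge\dots\ge\alpha_n>0$. Put $N_k=\sum_{j>k}\alpha_j$, let $u$ be the number of indices $j$ with $\alpha_j>\alpha_p$, and set
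\begin{equation}\label{eq:kstar}
k^*=u\quad\text{if }\KK=\CC,\qquad k^*=\max(u,p-2)\quad\text{if }\KK=\RR.
\end{equation}
The list is \emph{$p$-admissible} if $N_{k^*}\ge1$. Lists of length less than $p$ are not $p$-admissible. The \emph{cost} of a $p$-admissible list is
\[
E_p=\sum_{k=0}^{n-1}\beta_k-\sum_{j=1}^n(1-\psi_j)_+,
\]
where $a_+=\max(a,0)$ and
\[
\beta_k=\begin{cases}\max(N_k,1),&k<p,\\ N_k,&k\ge p,\end{cases}\qquad
\psi_j=\begin{cases}N_p,&j\le p,\\ \min_{0\le k<p}\big(\beta_k-(p-k)\alpha_j\big),&j>p.\end{cases}
\]
\end{defn}

Over $\CC$, admissibility means that the exponents not exceeding $\alpha_p$ add up to at least one.

\begin{thm}\label{thm:profiles}
Under the assumptions of this section, fix a profile $\alpha$. Let $\mathcal E(\e,L)$ be the set of $\mu\in B_\e$ having a node set in $\hat\KK$ of profile $\alpha$ at level $\e$ with tolerance $L$.
\begin{enumerate}
\item If some $\alpha^i$ is not $p_i$-admissible, then for every $L$ the set $\mathcal E(\e,L)$ is empty for small $\e$.
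\item If every $\alpha^i$ is $p_i$-admissible, then for every sufficiently large $L$
\[
\PP_\e\big(\mathcal E(\e,L)\big)\asymp\e^{\theta E},\qquad E=\sum_{i=1}^sE_{p_i}(\alpha^i),
\]
with constants depending also on $\alpha$ and $L$.
\end{enumerate}
\end{thm}

\begin{example}
Take $d=2$ and $\mu_0=(0,0,1,0)$, as in \cite[Example 3.12]{BY}. Infinity is a double limit node. The nodes can grow like $\e^{-\alpha_1}$ and $\e^{-\alpha_2}$ exactly when $\alpha_1=\alpha_2\ge\frac12$ or $\alpha_1>\alpha_2\ge1$. The cost is $\alpha_1+\alpha_2+\max(\alpha_2,1)-2$. The perturbation $(0,\e,1,0)$ computed in \cite{BY} has profile $(1,1)$, of cost $1$, so it is exceptional. The profile of cost $0$ is $(\frac12,\frac12)$. In the maximum norm $R_\CC(\e)\sim\e^{-1/2}$, and this is attained by $(\e,0,1,0)$.
\end{example}

\section{Coordinates near a degenerate vector}\label{sec:normal}

\subsection{Reduction to bounded nodes}

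The substitutions
\[
f(z)\mapsto(z\sin\vartheta+\cos\vartheta)^kf\Big(\frac{z\cos\vartheta-\sin\vartheta}{z\sin\vartheta+\cos\vartheta}\Big),\qquad\vartheta\in\RR,
\]
are linear automorphisms of the spaces $\F_k$, compatible with multiplication. They act on moment vectors by duality. They move node sets and limit nodes by chordal isometries which preserve $\hat\RR$ and act transitively on it, and they replace the norm by another norm.

Choose $d+1$ distinct real points which are not limit nodes. Every node set stays at distance $\gtrsim1$ from at least one of them, and we can move that point to infinity. We obtain $d+1$ charts covering all node sets, in each of which
\begin{equation}\label{eq:chart}
\text{all $\tau_i$ are finite, and only node sets in a fixed disc $|z|\le B$ are considered.}
\end{equation}
We take $B\ge\max|\tau_i|+2$. In this disc the chordal and Euclidean distances are comparable. Upper bounds and necessary conditions will be proved in each chart, while for lower bounds on volumes one chart suffices. We assume \eqref{eq:chart} in all the proofs below, except that of Theorem \ref{thm:escape}(3).

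\subsection{Distance and volume}

Under \eqref{eq:chart}, the vector $\mu_0$ is given by \eqref{eq:pade} with a fraction $P_0/Q_0$, where $\deg Q_0=r$. This fraction is irreducible by Theorem \ref{thm:syl}. Let $Q$ be monic of degree $d$, with roots $x_1,\dots,x_d$ in the disc, and let $P\in\F_{d-1}$. Denote by $\mu(P,Q)$ the vector defined by \eqref{eq:pade}, and write
\[
Q=Q_0S+T,\quad\deg T<r,\qquad P=P_0S+U,\quad\deg U<d.
\]

\begin{prop}\label{prop:normal}
Uniformly in $P$ and $Q$,
\[
\|\mu(P,Q)-\mu_0\|\asymp\|T\|_\infty+\|U\|_\infty.
\]
The Jacobian over $\KK$ of $(P,Q)\mapsto\mu(P,Q)$ is $\pm\prod_jP(x_j)$.
\end{prop}

The second statement is the familiar link between the Pad\'e map and the Sylvester matrix; compare \cite{BM}.

\begin{proof}
We have
\[
\frac PQ-\frac{P_0}{Q_0}=\frac{V}{QQ_0},\qquad V=UQ_0-P_0T\in\F_{d+r-1}.
\]
The fixed linear map $(T,U)\mapsto V$ is injective, because $V=0$ forces $Q_0$ to divide $T$. The first $d+r\le2d$ coefficients of $V/(QQ_0)$ at infinity are obtained from those of $V$ by a unitriangular matrix with bounded entries. The next $d-r$ coefficients are bounded linear forms in $V$. Hence $\|\mu(P,Q)-\mu_0\|\asymp\|V\|_\infty\asymp\|T\|_\infty+\|U\|_\infty$.

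The differential sends $(\dot P,\dot Q)\in\F_{d-1}^2$ to the first $2d$ coefficients of $(\dot PQ-P\dot Q)/Q^2$. This is the Sylvester map, of determinant $\pm\prod_jP(x_j)$, followed by a unitriangular map.
\end{proof}

\begin{rem}
The coordinates of the solution in the finite difference basis of \cite[Theorem 6.7]{BY} are the coefficients of $P/Q$ in the fractions $1/\prod_{k\le j}(z-x_k)$. By Newton's interpolation formula they are the divided differences $P[x_j,\dots,x_d]$. So, under \eqref{eq:chart}, they equal $(P_0S)[x_j,\dots,x_d]+O(\|\mu-\mu_0\|)$. This describes them without the rank restriction of \cite[Theorem 6.14]{BY}.
\end{rem}

For almost every $\mu$, let $Q_\mu$ be its monic annihilator of degree $d$.

\begin{lem}\label{lem:law}
For a Borel set $A$ of monic polynomials of degree $d$ with roots in the disc, put
\[
J_\e(A)=\int_{A\cap\{\|T\|_\infty\le\e\}}\prod_{j=1}^d\Big(1+\frac{|P_0(x_j)S(x_j)|}{\e}\Big)^\theta dQ,
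\]
where $dQ$ is the Lebesgue measure on the coefficients. Then, uniformly in $A$,
\[
J_{c\e}(A)\lesssim\PP_\e(Q_\mu\in A)\lesssim J_{C\e}(A).
\]
\end{lem}

\begin{proof}
The map $(P,Q)\mapsto\mu(P,Q)$ is injective on coprime pairs, and almost every $\mu$ comes from a coprime pair. By Proposition \ref{prop:normal}, the probability lies between constant multiples of two integrals of the form
\[
\e^{-2d\theta}\int_{A\cap\{\|T\|_\infty\le\e'\}}\int_{\|U\|_\infty\le\e'}\prod_j|v_j+U(x_j)|^\theta\,dU\,dQ,
\]
where $\e'\asymp\e$ and $v_j=P_0(x_j)S(x_j)$. Clearly $|v_j+U(x_j)|\lesssim|v_j|+\e$.

By varying the constant term of $U$, we see that $|v_j+U(x_j)|<\delta\e$ only for a proportion $O(\delta)$ of the polynomials $U$. Fix a small $\delta$. Then for at least half of the $U$ we have $|v_j+U(x_j)|\ge\delta\e$ for all $j$, and hence $|v_j+U(x_j)|\gtrsim|v_j|+\e$. The inner integral is therefore comparable to $\e^{d\theta}\prod_j(|v_j|+\e)^\theta$.
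\end{proof}

\subsection{Separating the clusters}

Fix $\rho\in(0,1)$ so small that the closed discs of radius $2\rho$ around the $\tau_i$ are disjoint and contain no zero of $P_0$. Factor
\[
Q(z)=Q_*(z)\prod_{i=1}^sq_i(z-\tau_i)
\]
into monic polynomials, where $q_i$ collects the roots with $|x-\tau_i|<\rho$.

Given $p\ge1$ and a monic $q$ with roots $y_1,\dots,y_n$, write $q=y^p\hat q+\check q$ with $\deg\check q<p$. For a Borel set $A$ of monic polynomials of degree $n$ over $\KK$, define
\[
I_\e(A)=\int_{A\cap\{\|\check q\|_\infty\le\e\}}\prod_{j=1}^n\Big(1+\frac{|\hat q(y_j)|}\e\Big)^\theta dq.
\]
For the $i$-th cluster this notation is always used with $p=p_i$.

\begin{lem}\label{lem:split}
\begin{enumerate}
\item If $Q$ annihilates some $\mu\in B_\e$, then $\|\check q_i\|_\infty\lesssim\e$ for all $i$. In particular, $\deg q_i\ge p_i$ for small $\e$.
\item Let $n_i\ge p_i$ and $\sum n_i\le d$. Let $A_i$ be a Borel set of monic polynomials of degree $n_i$ whose roots lie in $\KK$ and have modulus less than $\rho$. Let $A$ consist of all $Q$ with roots in $\KK\cap\{|z|\le B\}$ and with $q_i\in A_i$ for every $i$. Then
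\[
\PP_\e(Q_\mu\in A)\lesssim\prod_iI_{C\e}(A_i).
\]
If the roots of all members of the $A_i$ have modulus at most $\rho/2$, then also $\PP_\e(Q_\mu\in A)\gtrsim\prod_iI_{c\e}(A_i)$.
\end{enumerate}
The constants depend on $\rho$, but not on the sets $A_i$.
\end{lem}

\begin{proof}
Write $Q(\tau_i+y)=q_i(y)F_i(y)$ and $Q_0(\tau_i+y)=y^{p_i}G_i(y)$. By Hermite interpolation, $\|T\|_\infty$ is comparable to the largest of the norms of $Q(\tau_i+y)$ modulo $y^{p_i}$. The polynomial $F_i$ has bounded coefficients and $|F_i(0)|\ge\rho^d$, so it has a bounded inverse modulo $y^{p_i}$. Therefore
\begin{equation}\label{eq:T}
\|T\|_\infty\asymp\max_i\|\check q_i\|_\infty.
\end{equation}
Together with Proposition \ref{prop:normal} this gives (1), since $\check q_i$ is monic when $\deg q_i<p_i$.

Now let $\|T\|_\infty\lesssim\e$. At a root $x$ of $Q_*$ we have $S(x)=-T(x)/Q_0(x)=O(\e)$, so the corresponding factor in $J$ is comparable to $1$. Next,
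\[
G_i(y)S(\tau_i+y)-F_i(y)\hat q_i(y)=y^{-p_i}\big(F_i(y)\check q_i(y)-T(\tau_i+y)\big)
\]
is a polynomial with coefficients $O(\e)$. For $|y|<\rho$ both $|G_i(y)|$ and $|P_0(\tau_i+y)|$ are comparable to $1$, whence
\[
1+|(P_0S)(\tau_i+y)|/\e\ \lesssim\ 1+|\hat q_i(y)|/\e.
\]
For $|y|\le\rho/2$ we have $|F_i(y)|\asymp1$, and the two sides are comparable.

The Jacobian of the multiplication $(Q_*,q_1,\dots,q_s)\mapsto Q$ is, up to sign, the product of the pairwise resultants of the factors. It is bounded, and it is bounded away from zero when the roots of all $q_i$ have modulus at most $\rho/2$. The factor $Q_*$, if nonconstant, ranges over a fixed bounded set with nonempty interior. So (2) follows from Lemma \ref{lem:law} and \eqref{eq:T}.
\end{proof}

\section{Clusters of nodes and Newton polygons}\label{sec:cluster}

\subsection{A single cluster}

For $0\le t_1\le\dots\le t_n\le1$ put $h_k=t_{k+1}\cdots t_n$, with $h_n=1$. Parts (1) and (2) of the next lemma are the usual Newton polygon estimates. Part (3) is a quantitative form of de Gua's rule on consecutive vanishing coefficients. Related inequalities are due to Gopalan and Yehudayoff \cite{GY} and Tao \cite{Tao}.

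\begin{lem}\label{lem:newton}
Let $q=\sum c_ky^k$ be monic, with roots $y_j$ of modulus $t_j$. Put $\eta_0=2^{-n-1}$.
\begin{enumerate}
\item $|c_k|\le2^nh_k$ for all $k$.
\item If $k=0$, or if $0<k<n$ and $t_k\le\eta_0t_{k+1}$, then $|c_k|\ge h_k/2$.
\item If all the roots are real and $0<k<n$, then $h_{k-1}\lesssim|c_{k-1}|+t_k|c_k|$.
\end{enumerate}
\end{lem}

\begin{proof}
Up to sign, $c_k$ is a sum of at most $2^n$ products of $n-k$ roots. One product has modulus $h_k$, and none is larger. In case (2) all the others have modulus at most $\eta_0h_k$. This proves (1) and (2).

In (3) we may assume $t_k>0$. Consider
\[
f(w)=\frac{q(t_kw)}{h_kt_k^k}=\pm\prod_{j\le k}(w-u_j)\prod_{j>k}(1-v_jw),\qquad u_j,v_j\in[-1,1],\quad|u_k|=1.
\]
Its coefficients at $w^{k-1}$ and $w^k$ are $c_{k-1}/h_{k-1}$ and $t_kc_k/h_{k-1}$. All products of the displayed form make up a compact family. So it suffices to show that these two coefficients never vanish together on this family.

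Every member $f$ has only real roots, has degree at least $k$, and vanishes at $0$ to order at most $k-1$. If both coefficients were zero, the nonconstant polynomial $f^{(k-1)}$ would have a multiple root at $0$. By Rolle's theorem, a multiple root of the derivative of a real-rooted polynomial is a root of the polynomial itself. Applying this repeatedly, we find that $f$ vanishes at $0$ to order at least $k+1$, a contradiction.
\end{proof}

Now let $n\ge p$, $t_1>0$ and $0<\e\le1$. Put
\[
b_k=\begin{cases}\min(h_k,\e),&k<p,\\h_k,&k\ge p,\end{cases}\qquad
\sigma_j=\begin{cases}h_p,&j\le p,\\ \max_{0\le k<p}b_kt_j^{k-p},&j>p,\end{cases}
\]
\[
\Phi(t,\e)=\prod_{k=0}^{n-1}b_k\prod_{j=1}^n\Big(1+\frac{\sigma_j}\e\Big).
\]
Let $A(t,L)$ be the set of monic polynomials with $n$ simple roots in $\KK$ which can be numbered so that $t_j/L\le|y_j|\le Lt_j$.

\begin{prop}\label{prop:box}
\begin{enumerate}
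\item For every $L$ we have $I_\e(A(t,L))\le C(n,L)\,\Phi(t,\e)^\theta$.
\item There are $\eta,c>0$ and $L\ge2$, depending only on $n$, with the following property. Suppose that each ratio $t_k/t_{k+1}$ is either $1$ or at most $\eta$. Let $u=\#\{j:t_j<t_p\}$, define $k^*$ by \eqref{eq:kstar}, and suppose that $h_{k^*}\le\e$. Then
\[
I_{L\e}(A(t,L))\ge c\,\Phi(t,\e)^\theta.
\]
\end{enumerate}
\end{prop}

\begin{proof}
On the domain of integration in (1) we have $|c_k|\lesssim b_k$, so its volume is $O(\prod b_k^\theta)$. For $j\le p$,
\[
|\hat q(y_j)|\lesssim\sum_{k\ge p}h_kt_j^{k-p}\lesssim h_p.
\]
For $j>p$ we have $|\hat q(y_j)|=|y_j^{-p}\check q(y_j)|\lesssim\sigma_j$. This proves (1). Part (2) is proved in Appendix \ref{app}.
\end{proof}

\subsection{Proofs of the inversion theorems}

\begin{proof}[Proof of Theorem \ref{thm:profiles}]
Given $L$, take $\rho$ so small that a point at chordal distance at least $1/L$ from $\tau_i$ is not in the $i$-th cluster. For small $\e$ and a node set of profile $\alpha$, the polynomial $q_i$ then has degree $n_i$, and its roots have moduli $\asymp\e^{\alpha^i_j}$.

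Suppose that such node sets occur for arbitrarily small $\e$. Fix $i$ and omit it from the notation. By Lemma \ref{lem:split}(1), $n\ge p$ and $|c_k|\lesssim\e$ for $k<p$. Lemma \ref{lem:newton}(2) with $k=u$ gives $\e^{N_u}\lesssim\e$, so $N_u\ge1$. If $\KK=\RR$ and $p\ge2$, Lemma \ref{lem:newton}(3) with $k=p-1$ gives $N_{p-2}\ge1$ as well. This proves (1).

For $t_j=\e^{\alpha_j}$ we have $h_k=\e^{N_k}$, $b_k=\e^{\beta_k}$ and $\sigma_j=\e^{\psi_j}$. Hence $\Phi(t,\e)\asymp\e^{E_p}$. Replacing $\e$ by a constant multiple changes all these quantities, and the tolerance, by bounded factors. The upper bound in (2) thus follows from Lemma \ref{lem:split}(2) and Proposition \ref{prop:box}(1).

For the lower bound, fix one chart and one value of $\rho$. For an admissible list and small $\e$, the hypotheses of Proposition \ref{prop:box}(2) hold, and the polynomials it provides have roots of modulus at most $\rho/2$. Lemma \ref{lem:split}(2) gives the lower bound for one value of the tolerance, and hence for all larger values.
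\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:escape}]
(1) Consider the cluster at $\tau_i$. Put $p=p_i$, and let $t_1\le\dots\le t_n$ be the moduli of the roots of $q_i$. Lemma \ref{lem:split}(1), applied to all the clusters, gives $p\le n\le e+p$. Let $u$ be the largest $k<p$ such that $k=0$ or $t_k\le\eta_0t_{k+1}$. Then $t_{u+1}\gtrsim t_p$, and Lemma \ref{lem:newton}(2) gives
\[
t_p^{e+p}\le t_p^{n-u}\lesssim h_u\lesssim\e.
\]
Let now $\KK=\RR$ and $p\ge2$. If $u=p-1$, then $n-u\le e+1$, and the same estimate gives $t_p^{e+2}\lesssim\e$. If $u\le p-2$, then $t_{p-1}\gtrsim t_p$, and Lemma \ref{lem:newton}(3) gives $t_p^{e+2}\lesssim h_{p-2}\lesssim\e$. In all cases $t_p\lesssim\e^{1/\omega_\KK(p)}$.

For sharpness, assign to each $\tau_j$ the list $(1,\dots,1)$ of length $p_j$. These lists are admissible. So is the list at $\tau_i$ of length $e+p_i$ with all entries equal to $1/\omega_\KK(p_i)$. Theorem \ref{thm:profiles}(2) supplies the two required families of node sets.

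(2) This is (1) for the limit node $\infty$.

(3) We return to the original coordinate and put $n=d-\kappa$. We first construct data with slowly escaping nodes. By the Hahn--Banach theorem there is $\xi\in\CC^{2d}$ with
\[
\|\xi\|=1,\qquad\xi(Q_0^2\F_{e-1})=0,\qquad\xi(Q_0^2z^e)=\Gamma.
\]
By Theorem \ref{thm:syl}, the bilinear form $\mu_0(WH)$ on $\F_d\times\F_{d-1}$ has kernel $Q_0\F_{e-1}$ in its second argument. The functional $H\mapsto\xi(Q_0H)$ vanishes on this kernel. So there is $W=\sum W_kz^k\in\F_d$ such that
\[
\mu_0(WH)=-\xi(Q_0H)\qquad\text{for all }H\in\F_{d-1}.
\]
Since $\kappa<r$, we may take $H=Q_0z^e$, and \eqref{eq:Lambda} gives $\Lambda W_d=-\Gamma$.

For $Q=Q_0+\e W$ we get $(\mu_0+\e\xi)(QH)=\e^2\xi(WH)$. Since $Q\to Q_0$, the maps $H\mapsto QH$ are uniformly injective, and their transposes are uniformly surjective. Hence $Q$ annihilates a vector $\mu=\mu_0+\e\xi+O(\e^2)$. Moreover,
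\[
\e^{\kappa/n}Q(\e^{-1/n}w)\longrightarrow w^\kappa+W_dw^d.
\]
So the largest root of $Q$ has modulus $(1+o(1))(|W_d|\e)^{-1/n}$. As $\|\mu-\mu_0\|\le\e+O(\e^2)$, the upper bound follows.

For the lower bound, it suffices to consider finite node sets of vectors $\mu\in B_\e$ with largest modulus $R\lesssim\e^{-1/n}$. Let $Q$ be the corresponding monic polynomial, and let $G$ attain the minimum $\Gamma$. By \eqref{eq:Lambda}, $\mu_0(QQ_0G)=\Lambda$. On the other hand $\mu(QQ_0G)=0$, because $\deg(Q_0G)\le d-1$. Thus
\begin{equation}\label{eq:dual}
|\Lambda|\le\e\,\|QQ_0G\|_*.
\end{equation}
By (1), some $\kappa$ nodes converge to the finite roots of $Q_0$. Call the other nodes $x_1,\dots,x_n$. Then \eqref{eq:dual} gives $\prod_{j\le n}(1+|x_j|)\gtrsim1/\e$. Each factor is $O(\e^{-1/n})$, so all these nodes tend to infinity. Therefore $Q/\prod_{j\le n}(-x_j)\to Q_0$, and \eqref{eq:dual} yields $|\Lambda|\le\e R^n(\Gamma+o(1))$.
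\end{proof}

\section{Real solvability and hyperbolic polynomials}\label{sec:real}

In this section $\KK=\RR$. Let $\Pi(\e)$ be the proportion of $\mu\in B_\e$ for which \eqref{eq:prony} has a solution with $d$ distinct real nodes and real amplitudes. Up to a null set, this is the event that $Q_\mu$ is hyperbolic, that is, has only real roots. Put
\[
\phi(p,k)=\frac{(p+k-1)(p+k-2)}{2(k+2)}.
\]

\begin{thm}\label{thm:real}
Let $\mu_0\in\RR^{2d}\setminus\{0\}$. If some limit node is not real, then $\Pi(\e)=0$ for small $\e$. If all the limit nodes are real, then
\[
\Pi(\e)\asymp\e^\lambda\log^\nu(1/\e),
\]
where
\begin{align*}
\lambda&=\min\Big\{\sum_{i=1}^s\phi(p_i,k_i):\ k_i\in\mathbb Z_{\ge0},\ \sum_ik_i\le d-r\Big\},\\
\nu&=\min\Big\{\#\{i:p_i\ge6\},\ \Big(d-r-\sum_i(p_i-6)_+\Big)_+\Big\}.
\end{align*}
\end{thm}

Here $k_i$ is the number of superfluous nodes which join the cluster at $\tau_i$. In particular, the real solvability domain has positive lower density at $\mu_0$ exactly when all the limit nodes are real and at most double.

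\begin{example}
Let $\mu_0$ have a single limit node, of multiplicity $p$, as in Example \ref{ex:unit}. If $d=p$ or $p\le5$, then $\Pi(\e)\asymp\e^{(p-1)(p-2)/4}$. If $p\ge6$ and $d\ge2p-5$, then
\[
\Pi(\e)\asymp\e^{2p-7}\log(1/\e).
\]
So superfluous nodes turn a quadratic exponent into a linear one. For $p=10$ the order is $\e^{18}$ when $d=10$, and $\e^{13}\log(1/\e)$ when $d\ge15$.
\end{example}

We first treat one cluster. A direct computation gives
\begin{equation}\label{eq:diff}
2\phi(p,k+1)-2\phi(p,k)=1-\frac{(p-3)(p-4)}{(k+2)(k+3)}.
\end{equation}
For $p\ge3$ and $k\ge0$ this is negative if $k<p-6$, zero if $k=p-6$, and positive otherwise. Put $\lambda(p,l)=\min_{0\le k\le l}\phi(p,k)$. Let $\nu(p,l)=1$ if $p\ge6$ and $l\ge p-5$, and $\nu(p,l)=0$ otherwise. For $p\ge3$ the minimum defining $\lambda(p,l)$ is attained exactly $\nu(p,l)+1$ times. If $\nu(p,l)=1$, it equals $2p-7$.

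Denote by $\HH_n(a)$ the set of monic polynomials of degree $n$ whose roots are simple, nonzero and lie in $[-a,a]$.

\begin{lem}\label{lem:hyp}
Let $p\ge1$, $l\ge0$ and $f_{p,l}(\e)=\e^{\lambda(p,l)}\log^{\nu(p,l)}(1/\e)$. Then $I_\e(\HH_{p+l}(1))\lesssim f_{p,l}(\e)$. Moreover, there is $n$ with $p\le n\le p+l$ such that $I_\e(\HH_n(\rho/2))\gtrsim f_{p,l}(\e)$.
\end{lem}

\begin{proof}
\emph{Upper bound.} For $p\le2$ we have $f_{p,l}=1$. Apply Lemma \ref{lem:law} with $d=p+l$ and $P_0/Q_0=z^{-p}$. In this case $J_\e=I_\e$, and the bound holds because a probability is at most one.

Let $p\ge3$ and $n=p+l$. Cover $\HH_n(1)$ by the sets $A(t,2)$, where $t_j=2^{-a_j}$ with integers $a_1\ge\dots\ge a_n\ge0$. By Lemma \ref{lem:newton}(3), only those $t$ with $h_{p-2}\lesssim\e$ contribute to $I_\e$. We estimate $\Phi$ for such $t$.

If $j>p$, then $b_kt_j^{k-p}\le h_{p-2}t_j^{-2}$ for $k\le p-2$, while $b_{p-1}t_j^{-1}\le\e t_j^{-1}$. Therefore $1+\sigma_j/\e\lesssim t_j^{-2}$. For the $p$ factors with $j\le p$ we have
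\[
1+\frac{h_p}\e\lesssim\frac1{t_{p-1}t_p},\qquad
\frac{b_{p-1}}{h_{p-1}}\Big(1+\frac{h_p}\e\Big)\le1+\frac{h_p}{h_{p-1}}\le\frac2{t_p}.
\]
Use the first estimate $p-1$ times and the second once. Since $b_k\le h_k$ and $\prod_{k<n}h_k=\prod_jt_j^j$, we obtain
\[
\Phi(t,\e)\lesssim\Psi(t):=\prod_{j\le p-2}t_j^{\,j}\prod_{j>p}t_j^{\,j-2}.
\]

Introduce the independent nonnegative integers $g_v=a_v-a_{v+1}$, with $a_{n+1}=0$. Then $\Psi(t)=2^{-\sum\ell_vg_v}$, where all $\ell_v$ are positive, and
\[
\ell_{p-1}=\binom{p-1}2=2\phi(p,0),\qquad\ell_{p+k}=\binom{p+k-1}2=(k+2)\phi(p,k)\quad(0\le k\le l).
\]
Also $h_{p-2}=2^{-M}$ with $M=\sum_{k=-1}^l(k+2)g_{p+k}$. Hence the sum of $\Psi(t)$ over all $t$ with a given $M$ is a constant multiple of the coefficient of $z^M$ in
\[
\frac1{1-2^{-2\phi(p,0)}z}\ \prod_{k=0}^l\frac1{1-(2^{-\phi(p,k)}z)^{k+2}}.
\]
The poles of this function nearest to the origin have modulus $2^{\lambda(p,l)}>1$ and order at most $\nu(p,l)+1$. So the coefficient is $O\big(2^{-\lambda(p,l)M}(M+1)^{\nu(p,l)}\big)$. Summing over $M\ge\log_2(1/\e)-O(1)$ and using Proposition \ref{prop:box}(1), we get the upper bound.

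\emph{Lower bound.} We use Proposition \ref{prop:box}(2). The factor $L$ in $I_{L\e}$ is harmless, since $f_{p,l}(L\e)\asymp f_{p,l}(\e)$. All the scales $t_j$ chosen below tend to zero, so $A(t,L)\subset\HH_n(\rho/2)$ for small $\e$.

For $p=1$ take $n=1$ and $t_1=\e$, which gives $\Phi\ge1$. For $p\ge2$ we choose $t$ with $t_1=\dots=t_p$ and $h_{p-2}=\e$. Then $k^*=p-2$, and $b_k=h_k$ except that $b_{p-1}=t_{p-1}h_{p-1}$. Furthermore, $\sigma_j=\e/(t_{p-1}t_p)$ for $j\le p$, and $\sigma_j\ge\e t_j^{-2}$ for $j>p$. Thus $\Phi(t,\e)\ge\Psi(t)$.

For $n=p+k$ and $t_1=\dots=t_n=\e^{1/(k+2)}$ we get $\Psi=\e^{\phi(p,k)}$. This settles the case $\nu(p,l)=0$. If $\nu(p,l)=1$, take
\[
n=2p-5,\qquad\e^{1/(2p)}\le t_n\le\e^{1/(3p)},\qquad t_1=\dots=t_{n-1}=(\e/t_n)^{1/(p-4)}.
\]
Then $h_{p-2}=\e$, the ratio $t_{n-1}/t_n$ tends to zero uniformly, and
\[
\Psi(t)=t_1^{(2p-7)(p-4)}t_n^{2p-7}=\e^{2p-7}.
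\]
Let $t_n$ run over the powers of $L^{-3}$ in its range. This gives $\asymp\log(1/\e)$ sets $A(t,L)$. They are disjoint, as their largest roots have different moduli, and their contributions add up.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
The first assertion follows from Theorem \ref{thm:escape}(1) over $\CC$. If all the limit nodes are real, Lemmas \ref{lem:split} and \ref{lem:hyp} give
\[
\Pi(\e)\asymp\max\Big\{\prod_if_{p_i,l_i}(\e):\ l_i\in\mathbb Z_{\ge0},\ \sum l_i\le e\Big\}.
\]
The least exponent of $\e$ on the right is $\lambda$. It remains to maximize $\sum\nu(p_i,l_i)$ over the tuples attaining it.

By \eqref{eq:diff}, $\lambda(p,l)$ strictly decreases in $l$ up to $l=(p-6)_+$ and is constant afterwards. Put $D=e-\sum(p_i-6)_+$. If $D\le0$, an optimal tuple has $l_i\le(p_i-6)_+$ for all $i$. Otherwise a unit could be moved to an index with $l_j<p_j-6$, lowering the exponent. So no logarithm appears.

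If $D>0$, the optimal tuples are those with $l_i\ge(p_i-6)_+$ for all $i$. Each index with $p_i\ge6$ contributes one logarithm if it receives at least one further unit. The maximum is therefore $\min(D,\#\{i:p_i\ge6\})$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:box}(2)}\label{app}

We construct a box of coefficients of volume $\asymp\prod b_k^\theta$, on half of which the integrand has the required size.

Call $0$, $n$ and the indices $k$ with $t_k<t_{k+1}$ \emph{vertices}. Call the set of indices $(a,a']$ between two consecutive vertices a \emph{block}. There are finitely many choices of $p$ and of the vertices, so we fix them. The block containing $p$ has the form $(u,v]$.

Write the coefficients of $q$ as $c_k=\gamma_kh_k$, with $\gamma_n=1$. On a block $(a,a']$ all the $t_j$ have a common value $\bar t$. The ratio $h_k\bar t^{\,k}/(h_a\bar t^{\,a})$ equals $1$ for $a\le k\le a'$, and is at most $\eta$ for other $k$. So for bounded $\gamma$ we have, coefficientwise,
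\begin{equation}\label{eq:edge}
\frac{q(\bar tw)}{h_a\bar t^{\,a}}=w^ag_{a,a'}(w)+O(\eta),\qquad g_{a,a'}(w)=\sum_{k=a}^{a'}\gamma_kw^{k-a}.
\end{equation}
Put also $g^+(w)=\sum_{k=p}^v\gamma_kw^{k-p}$.

\begin{lem}
There is a vector $\gamma^*$ over $\KK$, with $\gamma_n^*=1$, for which
\begin{enumerate}
\item[(a)] each $g_{a,a'}$ has $a'-a$ simple nonzero roots in $\KK$;
\item[(b)] $\gamma_k^*=0$ for $k^*<k<p$;
\item[(c)] $\gamma_p^*\ne0$, and $g^+$ has no common root with $g_{u,v}$.
\end{enumerate}
\end{lem}

\begin{proof}
We first choose $g_{u,v}$ to satisfy (a) and (b). Over $\CC$ take $w^{v-u}-1$. Over $\RR$ condition (b) is void if $u=p-1$. Otherwise it says that the coefficient of $w^l$ vanishes, where $l=p-1-u$ and $1\le l\le v-u-1$. Take a monic $f=\sum f_kw^k$ of degree $v-u-1$ with simple negative roots. All its coefficients are positive, and $(f_lw-f_{l-1})f(w)$ has the required properties.

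A small change of $\gamma_p^*$ preserves (a) and (b). A common root of $g^+$ and $g_{u,v}$ must be a root of the nonzero polynomial $\sum_{k=u}^{p-1}\gamma_k^*w^{k-u}$, which does not involve $\gamma_p^*$. Each such root excludes only one value of $\gamma_p^*$, so we can achieve (c).

For the other blocks take any polynomials satisfying (a). Finally, multiply all the block polynomials by nonzero constants so that they agree at common vertices and $\gamma_n^*=1$.
\end{proof}

Consider the box
\[
\Omega=\{q:\ |c_k-\gamma_k^*h_k|\le\delta b_k,\ 0\le k<n\}.
\]
Here $\delta$ is a small constant, and $\eta$ will be chosen after it. The constants in the terms $O(\eta)$ below do not depend on $\delta$.

Since $b_k\le h_k$, we have $|\gamma_k-\gamma_k^*|\le\delta$ on $\Omega$. The hypothesis $h_{k^*}\le\e$ gives $b_k=h_k$ for $k\le k^*$. Together with (b), this shows that $|c_k|\lesssim b_k$ for all $k$. In particular, $\|\check q\|_\infty\lesssim\e$.

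Let $\delta$ and $\eta$ be small. By (a), \eqref{eq:edge} and the implicit function theorem, every $q\in\Omega$ has $n$ distinct roots in $\KK$ of the form
\[
y_j=t_j\big(w_j+O(\eta)\big),\qquad|w_j|\asymp1.
\]
For $j\in(a,a']$, the numbers $w_j$ are the roots of $g_{a,a'}$, and so they depend only on $\gamma_a,\dots,\gamma_{a'}$. Thus $\Omega\subset A(t,L)\cap\{\|\check q\|_\infty\le L\e\}$ for a suitable $L$.

It remains to bound $|\hat q(y_j)|$ from below. From $\hat q(y)=\sum_{k\ge p}\gamma_kh_ky^{k-p}$ we get
\[
\frac{\hat q(y_j)}{h_p}=\begin{cases}\gamma_p+O(\eta),&j\le u,\\ g^+(w_j)+O(\eta),&u<j\le v.\end{cases}
\]
By (c), $|\hat q(y_j)|\gtrsim h_p$ for $j\le v$. For these $j$ we have $\sigma_j\le h_p$. Indeed, if $p<j\le v$ and $k<p$, then $b_kt_j^{k-p}\le h_kt_p^{k-p}\le h_p$.

For $j>v$ we use the equation $q(y_j)=0$:
\[
-\hat q(y_j)=\sum_{k<p}c_k(t_jw_j)^{k-p}+O(\eta\sigma_j).
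\]
Since $v\ge p$, the root $w_j$ does not depend on $c_0,\dots,c_{p-1}$. Choose $k<p$ with $\sigma_j=b_kt_j^{k-p}$. The sum is an affine function of $c_k$ with slope of modulus $\asymp\sigma_j/b_k$, and $c_k$ ranges over an interval or a disc of radius $\delta b_k$. Hence the modulus of the sum is at least $c\delta\sigma_j$ outside a subset of $\Omega$ of relative measure at most $1/(2n)$. Now choose $\eta$ so small in terms of $\delta$ that the error term is at most half of this bound.

We conclude that $|\hat q(y_j)|\gtrsim\sigma_j$ for all $j$ on at least half of $\Omega$. Therefore
\[
I_{L\e}(A(t,L))\gtrsim\operatorname{vol}(\Omega)\prod_j(1+\sigma_j/\e)^\theta\asymp\Phi(t,\e)^\theta,
\]
as claimed.\qed

\end{document}
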